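# The Bit Cost of Distributed Outlier Detection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An outlier query over distributed data asks for the few keys whose totals depart from an unknown common value. Assuming two conjectures, Yan et al. showed that $s$ outliers among $N$ keys can be recovered with probability $1-\delta$ if each node sends $As^a\log(N/\delta)$ real numbers.

We give an unconditional one-round protocol and count its cost in bits. Suppose that $L$ nodes hold arbitrary real slices, that the totals are bounded by a known $U$, and that each total is wanted to within $\pm1$. Put $\ell=\lceil\log_2(s/\delta)\rceil$. For sufficiently large $s$ with $\ell^5\le s\le N/4$, each node sends
$$(1+\epsilon)\,s\log_2\frac{NU\sqrt L}{s}+O_\epsilon\Big(s\sqrt{\log(\ell N/s)\log(\ell L)}\Big)$$
bits, and decoding takes time polynomial in $N$, $L$ and $1/\delta$. The protocol also tolerates a prescribed amount of noise around the mode. For $U\ge10L$ and $\delta\to0$, we prove that the first term is asymptotically necessary, with constant $1$, for every one-round protocol. This determines the cost to first order whenever the second term is of smaller order.

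## 1. INTRODUCTION

Monitoring a large online service often means adding up scores logged at many sites and asking which keys have abnormal totals. Yan et al. [23] describe such a workload in web search. Each of $L$ nodes holds a slice $x_k\in\mathbb R^N$. The slices have no useful structure, but all except $s$ entries of the aggregate $x=\sum_kx_k$ lie at or near an unknown *mode* $b$.

Their main theorem treats the case where these entries equal $b$. If two conjectures hold, their algorithm BOMP recovers $x$ with probability $1-\delta$ from $As^a\log(N/\delta)$ Gaussian measurements, for constants $A$ and $a$.

The conjectures can be avoided, with $a=1$ (Proposition 1). That only matches the size of later constructions, such as the bias-aware sketch of Chen and Zhang [5]. Three difficulties remain.

1. Networks carry bits. If each measurement spans the range $U$ of the data, the cost is the product $s\log N\cdot\log U$. Describing the answer takes only the sum $s\log(N/s)+s\log U$.
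2. Every node rounds its own message, and the $L$ errors accumulate.
3. Finite-field sketches attain a cost of the second kind, but they need integer slices and exact sparsity.

Our idea is to spend bits on values once, and to spend the remaining bits on choosing locations from short lists. The choice uses measurements reduced modulo a small period, so its cost does not depend on $U$.

Logarithms are binary unless written $\ln$. Put
$$W=\log\frac{NU\sqrt L}{s},\qquad \ell=\lceil\log(s/\delta)\rceil,\qquad \Lambda=\log\frac{\ell N}{s},\qquad \lambda=\log(\ell L).$$
Our contributions are as follows. The first two assume that $s$ is large and $\ell^5\le s\le N/4$.

- We recover every entry of $x$ to within $\pm1$ from $(1+\epsilon)sW+O_\epsilon(s\sqrt{\Lambda\lambda})$ bits per node, in time polynomial in $N$, $L$ and $1/\delta$ (Theorem 1).
- With $(1+\epsilon)sW+O_\epsilon(s\lambda)$ bits, the normal entries may deviate from the mode by a vector of Euclidean norm $\sqrt s/(\ell L)^{O_\epsilon(1)}$.
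- For $U\ge10L$, every one-round protocol needs $(1-2\delta)sW-7s$ bits per node on average, even with nonlinear messages and unlimited decoding time (Theorem 2).

For example, let $s=\sqrt N$, $U=N$ and $\delta=1/N$, with $L$ fixed. The optimal cost is then $(1.5+o(1))s\log N$ bits. Within a factor $1+\epsilon$ of this cost we tolerate noise of norm $\sqrt s/\mathrm{polylog}\,N$. At that noise level, the sketches in [5, 11, 17, 19] use $s\log^{2-o(1)}N$ bits.

Our measurement matrix differs from that of [23]. The constants are large, and we report no experiments.

Section 2 gives definitions and Section 3 describes the protocol. Section 4 analyzes it and Section 5 proves the lower bound. Section 6 discusses earlier work and Section 7 concludes.

## 2. PRELIMINARIES

### 2.1 The Distributed Problem

**Definition 1 (concentrated).** A vector $x\in\mathbb R^N$ is *$(s,\sigma)$-concentrated around $b$* if some set $H$ of at most $s$ keys satisfies $\sum_{j\notin H}(x_j-b)^2\le\sigma^2$.

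The case $\sigma=0$ gives the *biased $s$-sparse* vectors of [23].

**Definition 2 (one-round protocol).** The $L\ge2$ nodes and the aggregator share randomness. Each node sends one message of fixed length, computed from its slice and random coins. The aggregator outputs $\hat x$. All maps are measurable.

As in [23], probabilities refer to a fixed input. Finitely many bits cannot specify arbitrary real numbers. We therefore assume $\|x\|_\infty\le U$, with $U\ge1$ known, and ask for $\|\hat x-x\|_\infty\le1$. Any other accuracy follows by changing units. The slices themselves are unbounded.

### 2.2 BOMP as a Baseline

Let $\Phi$ be an $M\times N$ matrix with independent $\mathcal N(0,1/M)$ entries and columns $\varphi_j$. BOMP adds the column $\varphi_0=N^{-1/2}\sum_j\varphi_j$ and runs orthogonal matching pursuit (OMP) on $\Phi x$. The following is a short adaptation of Tropp and Gilbert's argument [21]. It is not used later.

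**Proposition 1.** *Let $N\ge16$, $s\le N/4$ and $M\ge162(s+1)\ln(4N^2/\delta)$. With probability at least $1-\delta$, BOMP recovers a fixed biased $s$-sparse vector within $s+1$ iterations.*

*Proof.* Let $H$ have size $s$ and contain the outliers. Put $\Phi_*=[\varphi_0,\Phi_H]$, and let $\bar\varphi$ be the average of the columns outside $H$.

The rows of $\sqrt M\Phi_*$ are independent Gaussian vectors whose covariance has least eigenvalue $1-\sqrt{s/N}\ge1/2$. A standard Gaussian $M\times d$ matrix has least singular value below $\sqrt M-\sqrt d-u$ with probability at most $e^{-u^2/2}$ [7]. Hence $\sigma_{\min}(\Phi_*)\ge1/3$, except with probability $e^{-M/32}\le\delta/2$. Every $r$ in the span of $\Phi_*$ then satisfies
$$\|\Phi_*^Tr\|_\infty\ge\frac{\|r\|_2}{3\sqrt{s+1}},\qquad |\langle\bar\varphi,r\rangle|\le\frac{\sqrt N+s}{N-s}\|\Phi_*^Tr\|_\infty\le\frac23\|\Phi_*^Tr\|_\infty .$$

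Run OMP on the columns of $\Phi_*$ alone. This recovers $x$ and produces at most $s+1$ nonzero residuals $r$. For $j\notin H$, the Gaussian vector $\varphi_j-\bar\varphi$ is independent of $\Phi_*$. So $|\langle\varphi_j-\bar\varphi,r\rangle|<\|r\|_2/(9\sqrt{s+1})$ for all these $j$ and $r$, except with probability $2N(s+1)e^{-M/(162(s+1))}\le\delta/2$. On these events BOMP makes the same choices as the restricted run. ∎

## 3. ALGORITHM

Fix $\epsilon\in(0,1]$ and an integer $g\ge\log\ell$. Set
$$K=\ell^8,\qquad \Gamma=2^{g+3}K,\qquad D=4^gK^5,\qquad \tau=(KD)^{-2}\ge2^{-100g},$$
$$t=\lceil30\epsilon^{-2}\ln\ell\rceil,\qquad n=\lceil KN/s\rceil,\qquad r=\Big\lceil\frac{t\log n}{\epsilon(\log n+g)}\Big\rceil,\qquad q=\lceil n^{1/r}\rceil .$$
Implied constants may depend on $\epsilon$. We take $s$, and hence $\ell$, large in terms of $\epsilon$. In particular $r=O(t)=O(\log\ell)$, and $t,r+1\le\ell$. All random choices are independent, and unmarked norms are Euclidean.

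### 3.1 Distributed Compression

**Readings.** A *reading* of $\langle a,x\rangle$ with period $P$ and accuracy $\nu\le P$ uses
$$\beta=\lceil\log(P\sqrt L/\nu)\rceil\tag{1}$$
bits per node. Put $\eta=P/2^\beta$. Node $k$ draws $\theta_k$ uniformly from $[0,1]$ and sends $\lfloor\langle a,x_k\rangle/\eta+\theta_k\rfloor \bmod 2^\beta$.

Given $a$, the $L$ rounding errors are independent and centered, each with variance at most $\eta^2/4$. By adding the messages and multiplying by $\eta$, the aggregator obtains
$$\langle a,x\rangle+e \pmod P,\qquad \mathbb E[e^2\mid a]\le\nu^2.\tag{2}$$
If it later learns a vector $x^*$, it can subtract $\langle a,x^*\rangle$ and obtain a reading of $\langle a,x-x^*\rangle$. All readings below are therefore sent in one round, although they are decoded in stages.

**Selection.** Let $v$ be a linear image of the data. Suppose that the aggregator will hold a list of at most $Z$ candidates for $v$. To *select at radius $\rho$*, take
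$$p=\lceil\log(KZ)/g\rceil$$
readings $y_i$ of $\langle a_i,v\rangle$, with standard Gaussian $a_i$, period $P=\Gamma\rho$ and accuracy $\rho$. Return a candidate $v'$ minimizing $\sum_i|\langle a_i,v'\rangle-y_i|_P$, where $|\cdot|_P$ is the distance to $P\mathbb Z$. The nodes need $Z$ and $\rho$, but not the list.

### 3.2 Recovering One Bucket

A bucket is a vector $u$ indexed by $0,\dots,n-1$. Give each index $j$ a uniform *cell* $c(j)\in[K]$ and a uniform sign $\xi_j$. Let $j_1,\dots,j_r$ be the base-$q$ digits of $j$. Define the folded vectors
$$u^{(0)}_c=\sum_{c(j)=c}\xi_ju_j,\qquad u^{(i)}_{c,d}=\sum_{c(j)=c,\ j_i=d}\xi_ju_j\quad(1\le i\le r).$$

**Algorithm 1: Bucket recovery at noise level $\nu$**

1. Draw a standard Gaussian $t\times K$ matrix $G$. Read $Gu^{(0)}$ with period $12KU$ and accuracy $\nu$. Let $y$ be the result, represented in $[-6KU,6KU)^t$.
2. For each $t$-subset $S\subseteq[K]$, list the vector equal to $G_S^{-1}y$ on $S$ and zero elsewhere. Select for $u^{(0)}$, with $Z=K^t$, at radius $\rho_0=2K^2\nu$. Call the winner $\hat v$ and its set $S$.
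3. For each $1\le i\le r$, list the $q^t$ vectors obtained by choosing a digit $d_c$ for every $c\in S$ and placing $\hat v_c$ at $(c,d_c)$. Select for $u^{(i)}$ at radius $\rho_1=3\Gamma\rho_0$.
4. For each $c\in S$, the selected digits spell an index $j$. If $j<n$ and $c(j)=c$, set $\hat u_j=\xi_j\hat v_c$. Set all other entries to zero.

### 3.3 The Complete Protocol

A *pass* with parameters $(m,\nu)$ assigns the $N$ keys independently and uniformly to $m$ buckets. It runs Algorithm 1 at level $\nu$ on each bucket with at most $n$ keys, padded with zeros. Outputs on padding are discarded. Larger buckets return zero.

**Algorithm 2: Recovery of the mode and the outliers**

1. Read $18\ell+1$ uniformly sampled entries of $x$ with period $4U$ and accuracy $\nu_0=\tau\sqrt{s/N}$. Represent them in $[-2U,2U)$ and let $\hat b$ be their median.
2. Run one pass on $x'=x-\hat b\mathbf 1$ with $m_1=\lceil(1+\epsilon)s/t\rceil$ and $\nu_1=K\tau$. Clip its output to $[-3U,3U]$ to obtain $z'$.
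3. Run $16\ell+1$ passes on $x''=x'-z'$ with $m_2=\lceil s/\ell^2\rceil$ and $\nu_2=KD\nu_1=1/D$. Let $z''$ be the entrywise median of their outputs.
4. Return $\hat b$ and $\hat x=\hat b\mathbf 1+z'+z''$.

Step 2 uses almost all the bits and fills its buckets almost to capacity. Step 3 repairs the few buckets that fail.

## 4. THEORETICAL ANALYSIS

**THEOREM 1.** *For every $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ with the following property. Let $\max(C_\epsilon,\ell^5)\le s\le N/4$, and let $g\ge\log\ell$ be an integer. There is a one-round protocol in which each node sends $O_\epsilon(s+s\Lambda/g)$ rounded linear measurements, occupying at most*
$$(1+\epsilon)\,sW+C_\epsilon\,s\,(g+\Lambda\lambda/g)$$
*bits. Suppose that the slices sum to a vector $x$ with $\|x\|_\infty\le U$ that is $(s,2^{-100g}\sqrt s)$-concentrated around $b$. Then, with probability at least $1-\delta$,*
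$$\|\hat x-x\|_\infty\le1\qquad\text{and}\qquad|\hat b-b|\le1.$$
*After adding the messages, the aggregator computes $\hat b$ and the nonzero entries of $\hat x-\hat b\mathbf 1$ in $O(s(2^gN/\delta)^\epsilon)$ arithmetic operations. Encoding a slice and building the aggregator's data-independent tables each take $N\,\mathrm{polylog}(N/\delta)$ operations.*

The choice $g=\lceil\sqrt{\Lambda\lambda}\rceil$ gives the first bound of Section 1. Taking $g$ to be a large constant multiple of $\lambda$, and adjusting $\epsilon$, gives the second. For every $g$, the number of measurements is $O_\epsilon(s\log(N/s))$.

If $x$ is biased $s$-sparse and its outliers differ from $b$ by more than $4$, then $\{j:|\hat x_j-\hat b|>2\}$ is exactly the outlier set. An integer-valued biased $s$-sparse $x$ is recovered exactly by running the protocol on $3x$, dividing by $3$ and rounding.

We analyze selection first, then one bucket, and then the complete protocol.

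### 4.1 Selection from a List

**Lemma 1.** *Fix $v$ and a list of at most $Z$ vectors, one of which is within $\rho$ of $v$. With probability at least $1-4/K$, selection at radius $\rho$ returns a vector within $\Gamma\rho$ of $v$.*

*Proof.* Let $v^*$ be the close candidate, $v'$ the winner and $e_i$ the errors in (2). By minimality and the triangle inequality,
$$\sum_i|\langle a_i,v'-v\rangle|_P\le\sum_i|\langle a_i,v^*-v\rangle|+2\sum_i|e_i|.\tag{3}$$
The right side has expectation at most $3p\rho$. It exceeds $Kp\rho$ with probability at most $3/K$.

Now fix a candidate $v''$ with $\|v''-v\|\ge P$. The variables $\langle a_i,v''-v\rangle$ are independent Gaussians of standard deviation at least $P$. Wrapping a unimodal density $\phi$ modulo $P$ gives a density of at most $1/P+\max\phi$, which here is at most $1.4/P$.

The $\ell_1$ ball of radius $Kp\rho$ in $\mathbb R^p$ has volume $(2Kp\rho)^p/p!\le(5.5K\rho)^p$. Hence
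$$\mathbb P\Big\{\sum_i|\langle a_i,v''-v\rangle|_P\le Kp\rho\Big\}\le(7.7K\rho/P)^p\le2^{-gp}\le\frac1{KZ}.$$
A union bound over the list, together with (3), proves the lemma. ∎

### 4.2 Accuracy within a Bucket

**Lemma 2.** *Let $\nu\le1$ and $\|u\|_\infty\le6U$. Suppose that $u=h+w$, where $h$ is the restriction of $u$ to at most $t$ indices and $\|w\|\le\nu$. With probability at least $1-\ell^{-5}$, Algorithm 1 returns $\hat u$ with $\|\hat u-u\|\le D\nu$.*

*Proof.* Let $S^*$ be a $t$-set that contains the cells of the support of $h$, chosen independently of $G$. Let $e$ be the vector of errors in Step 1. Random signs give $\mathbb E\|v^{(i)}\|^2=\|v\|^2$ for every fixed $v$. Consider these events.

| Event | Failure probability at most |
|---|---|
| The support of $h$ occupies distinct cells | $t^2/K$ |
| $\lVert w^{(i)}\rVert\le K\nu$ for $0\le i\le r$ | $(r+1)/K$ |
| $\lVert Gw^{(0)}+e\rVert\le K\nu$ | $2\sqrt t/K$ |
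| $\lVert Gu^{(0)}+e\rVert<6KU$ | $3t/K$ |
| $\lVert G_{S^*}^{-1}\rVert\le K$ | $t^{3/2}/K$ |

The first bound is a union bound. The next three follow from Markov's inequality, using $\|u\|\le6U\sqrt t+\nu$ for the fourth.

For the last, the distance of each column of $G_{S^*}$ from the span of the others is distributed as $|\mathcal N(0,1)|$. The reciprocals of these distances are the row norms of the inverse. All the distances exceed $\sqrt t/K$, except with probability $t^{3/2}/K$.

Condition on an outcome satisfying all five events. The selections use fresh randomness, so Lemma 1 applies to each in turn.

*Values.* No wrapping occurs in Step 1, so $y=Gh^{(0)}+Gw^{(0)}+e$. The candidate for $S^*$ is within $K^2\nu$ of $h^{(0)}$, and hence within $\rho_0$ of $u^{(0)}$. Except with probability $4/K$,
$$\|\hat v-h^{(0)}\|\le\Gamma\rho_0+K\nu\le2\Gamma\rho_0.\tag{4}$$

*Digits.* Fix $i\ge1$. Choose $d_c=j_i$ when $c\in S$ contains an index $j$ of the support of $h$, and choose $d_c$ arbitrarily otherwise. The distance of this candidate from $h^{(i)}$ is exactly $\|\hat v-h^{(0)}\|$. It is therefore within $\rho_1$ of $u^{(i)}$.

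Except with probability $4/K$, the winner is within $\Gamma\rho_1$ of $u^{(i)}$, and so within $\rho_2=2\Gamma\rho_1$ of $h^{(i)}$. If $|h_j|>\rho_2$, the winner must then be nonzero at $(c(j),j_i)$. When all $r$ selections succeed, every such index $j$ is spelled correctly.

*Error.* In a cell with $|h^{(0)}_c|>\rho_2$, the restriction of $\hat u-h$ has norm $|\hat v_c-h_c^{(0)}|$. In any other cell its norm is at most
$$|\hat v_c|+|h^{(0)}_c|\le|\hat v_c-h^{(0)}_c|+2|h^{(0)}_c|.$$
At most $t$ cells have $h_c^{(0)}\ne0$. Since $\rho_2=768\cdot4^gK^4\nu$, inequality (4) gives
$$\|\hat u-u\|\le\nu+2\Gamma\rho_0+2\sqrt t\,\rho_2\le3\sqrt t\,\rho_2\le D\nu .$$
The failure probabilities sum to at most $12\ell^2/K\le\ell^{-5}$. ∎

### 4.3 Success Probability

Let $H$ be the exceptional set of $x$. At each step of Algorithm 2 we condition on a successful outcome of the earlier steps.

**Step 1.** A sampled key lies in $H$ with probability at most $1/4$. By Markov's inequality, it lies outside $H$ and deviates from $b$ by more than $5\nu_0$ with probability at most $1/25$. Its reading error exceeds $5\nu_0$ with probability at most $1/25$.

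So with probability at least $2/3$, a reading does not wrap and lies within $10\nu_0$ of $b$. By Hoeffding's inequality, $|\hat b-b|\le10\nu_0<1$, except with probability $e^{-\ell}$. Consequently
$$\|x'\|_\infty\le3U,\qquad\|x'_{H^c}\|\le11\tau\sqrt s.$$

**Step 2.** Call a bucket *overloaded* if it has more than $t$ keys of $H$, or more than $n$ keys in total, or if its entries outside $H$ have norm greater than $\nu_1$.

The expected number of keys of $H$ in a bucket is at most $t/(1+\epsilon)$. By the Chernoff bound, the first event has probability at most $e^{-\epsilon^2t/6}\le\ell^{-5}$. By Markov's inequality, the other two have probabilities at most $t/K$ and $121t/K^2$. A bucket is thus overloaded with probability at most $3\ell^{-5}$.

When balls are placed in bins independently, increasing events that concern distinct bins occur together with probability at most the product of their probabilities [9]. Put $f=\lceil s/\ell^4\rceil\ge\ell$. The probability that at least $f$ buckets are overloaded is at most
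$$\binom{m_1}{f}(3\ell^{-5})^f\le(9/\ell)^f\le2^{-\ell}.$$

Given the assignment, Lemma 2 applies independently to the other buckets. By the same calculation, its conclusion fails in fewer than $f$ of them, except with probability $2^{-\ell}$. Also, by the Chernoff bound, every bucket has at most $6\ell$ keys of $H$, except with probability $m_12^{-6\ell}\le2^{-\ell}$.

Let $H'$ consist of the keys of $H\cup\operatorname{supp}z'$ that lie in overloaded or failed buckets. Each bucket outputs at most $t$ keys, so
$$|H'|\le2f(6\ell+t)\le28s/\ell^3\le m_2.$$
Clipping does not increase any error. Each successful bucket contributes at most $D^2\nu_1^2$ to $\|x''\|^2$. In the remaining buckets, the entries of $x''$ outside $H'$ are entries of $x'_{H^c}$. Therefore
$$\|x''\|_\infty\le6U,\qquad\|x''_{(H')^c}\|^2\le m_1D^2\nu_1^2+121\tau^2s\le sD^2\nu_1^2\le s.\tag{5}$$

**Step 3.** Fix a key $j$ and one pass. Consider the bucket of $j$, with $H'\cup\{j\}$ as the exceptional set. Markov's inequality and (5) give these bounds:

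- It contains at least $t$ other keys of $H'$ with probability at most $1/t$.
- It has more than $n$ keys with probability at most $2\ell^2/K$.
- Its non-exceptional entries have norm above $\nu_2$ with probability at most $\ell^2/K^2$.

By Lemma 2, the pass estimates $x''_j$ to within $D\nu_2=1$ with probability at least $3/4$.

If the median for $j$ is wrong by more than $1$, then any specified $16\ell$ of the passes include at least $8\ell$ inaccurate ones. By Hoeffding's inequality, this has probability at most $e^{-2\ell}$.

By (5), at most $2s$ keys have $|x''_j|>1$. Any other key can be wrong only if some pass outputs a nonzero value for it. Each pass does so for at most $tm_2\le s$ keys, and these keys are independent of the other $16\ell$ passes. Thus
$$\mathbb P\{\|z''-x''\|_\infty>1\}\le(16\ell+3)\,s\,e^{-2\ell}.$$

Finally, $\hat x-x=z''-x''$. Since $2^{-\ell}\le\delta/s$ and $s$ is large, the total failure probability is at most
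$$e^{-\ell}+3\cdot2^{-\ell}+(16\ell+3)se^{-2\ell}\le\delta .$$

### 4.4 Communication and Running Time

Write $\Delta=g+\Lambda\lambda/g$, and consider one bucket. Both noise levels are at least $2^{-100g}$, and $\log K\le8g$. By (1), Step 1 of Algorithm 1 costs $t\log(U\sqrt L)+O(tg)$ bits.

Over the $r+1$ selections, the quantities $\log(KZ)$ sum to
$$Q=t\log K+rt\log q+(r+1)\log K\le t\log(N/s)+O(t\log\ell).$$
Here we used $r\log q\le\log n+r$. The selections take at most $Q/g+r+1$ readings. Each has at most $g+\kappa$ bits, where $\kappa=\frac12\log L+\log K+4=O(\lambda)$.

We have $Q=O(t\Lambda)$. The definition of $r$ gives both $r+1=O(t)$ and $r+1\le2+O(t\Lambda/g)$. The selections therefore cost at most
$$Q+(r+1)g+\kappa\,(Q/g+r+1)\le t\log(N/s)+\log L+O(t\Delta)$$
bits. Since $\log L\le2W$, one bucket uses $O(t+t\Lambda/g)$ readings and at most
$$(t+2)W+O(t\Delta)\quad\text{bits}.$$

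In Algorithm 2, Step 2 has $m_1$ buckets and costs at most $(1+2\epsilon)sW+O(s\Delta)$. Step 3 has $O(s/\ell)$ buckets, and $t/\ell\to0$. Step 1 takes $O(\ell)$ readings of at most $W+O(g)$ bits each. The total is at most $(1+3\epsilon)sW+O(s\Delta)$ bits, in $O(s+s\Lambda/g)$ readings.

The lists have sizes at most $K^t=2^{O(\log^2\ell)}$ and $q^t\le2^t(2^gn)^\epsilon$. Forming and scoring a candidate takes $\mathrm{poly}(t,\Lambda)$ operations. Each key occurs in $\mathrm{polylog}(N/\delta)$ linear forms, which bounds the cost of encoding and of subtracting $z'$. The aggregator tabulates the forms, their values at $\mathbf 1$ and the keys of each bucket in advance. Decoding then takes $O(s(2^gN/\delta)^{2\epsilon})$ operations.

Replacing $\epsilon$ by $\epsilon/3$ completes the proof of Theorem 1. ∎

## 5. LOWER BOUND

The lower bound holds even if there is no noise and the mode is known to be zero.

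**THEOREM 2.** *Let $1\le s\le N$, $U\ge10$ and $\delta\le1/2$. Consider a one-round protocol in which node $k$ sends $B_k$ bits. Suppose that, whenever the real slices sum to an $s$-sparse $x$ with $\|x\|_\infty\le U$, it achieves $\|\hat x-x\|_\infty\le1$ with probability at least $1-\delta$. Then every node satisfies*
$$B_k\ge(1-\delta)\,s\log(NU/s)-6s.\tag{6}$$
*If $U\ge10L$, then also*
$$\frac1L\sum_kB_k\ge(1-2\delta)\,sW-7s.\tag{7}$$

*Proof.* We show that each message must identify a coarse sparse vector, and must in addition describe a small local perturbation.

**The input.** Let $\mathcal Z$ be the set of vectors with exactly $s$ nonzero entries, each a multiple of $5$ of magnitude at most $U/2$. Then $|\mathcal Z|\ge(NU/(10s))^s$. Draw $z$ uniformly from $\mathcal Z$.

Draw $X_1,\dots,X_{L-1}$ independently from $\mathcal N(0,T^2I_N)$, and put $X_L=z-\sum_{k<L}X_k$. Write $X$ for the whole family and $X_{-k}$ for the family without $X_k$. The family $X_{-L}$ is independent of $z$. For $k<L$, the family $X_{-k}$ depends on $z$ only through $z-X_k$. Hence, for $T$ large enough,
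$$I(z;X_{-k})\le1\quad\text{for all }k.$$

Let $V_1,\dots,V_L$ be independent and uniform on $[-1,1]^s$. Let $\iota(V_k)$ place $V_k$ on the support of $z$. Give node $k$ the slice $X_k+\iota(V_k)$, and call its message $\mu_k$. Let $\omega$ denote all coins of the protocol. Since $(z,X_{-k})$ and $X$ determine each other, the chain rule gives
$$B_k\ge I(z;\mu_k\mid X_{-k},\omega)+I(V_k;\mu_k\mid X,\omega).\tag{8}$$

**The coarse vector.** From $\mu_k$, $X_{-k}$ and $\omega$, we can simulate a run in which every other node $k'$ holds the unperturbed slice $X_{k'}$. The aggregate in that run is $z+\iota(V_k)$, which is a valid input. With probability at least $1-\delta$, the output is within $2$ of $z$ in every entry and so determines $z$. By Fano's inequality,
$$I(z;\mu_k\mid X_{-k},\omega)\ge(1-\delta)\log|\mathcal Z|-2\ge(1-\delta)s\log(NU/s)-6s.\tag{9}$$
This proves (6).

**The perturbations.** Let $F=(X,\omega,\mu_1,\dots,\mu_L)$. Given $X$ and $\omega$, each message depends only on its own $V_k$. So, given $F$, the $V_k$ are independent and uniform on sets $A_k\subseteq[-1,1]^s$. These sets almost surely have positive volume $|A_k|$, and
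$$I(V_k;\mu_k\mid X,\omega)=s-\mathbb E\log|A_k|.\tag{10}$$

Let $\mathsf h$ denote differential entropy in bits. The entropy power inequality [6] states that independent vectors $Y_k\in\mathbb R^s$ with densities and finite entropies satisfy
$$2^{2\mathsf h(\sum_kY_k)/s}\ge\sum_k2^{2\mathsf h(Y_k)/s}.$$
Apply it given $F$ to $\Sigma=\sum_kV_k$, use the arithmetic–geometric mean inequality, and average. This gives
$$\mathsf h(\Sigma\mid F)\ge\frac s2\log L+\frac1L\sum_k\mathbb E\log|A_k|.\tag{11}$$

If $U\ge10L$, the aggregate $z+\iota(\Sigma)$ is a valid input. With probability at least $1-\delta$, the vector $\Sigma$ then lies in a cube of side $2$ determined by $F$. It always lies in $[-L,L]^s$. Conditioning on whether the protocol succeeds costs at most one bit, so
$$\mathsf h(\Sigma\mid F)\le1+s+\delta s\log L.\tag{12}$$

By (10)–(12), the second term of (8) averages at least $(\frac12-\delta)s\log L-1$ over the nodes. Adding (9) proves (7). ∎

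**Corollary 1.** *Let $s\to\infty$ and $\delta\to0$, with $\ell^5\le s\le N/4$, $U\ge10L$ and $\min(\Lambda,\lambda)=o(W)$. For biased $s$-sparse aggregates, the least possible average message length of a one-round protocol is*
$$(1+o(1))\;s\log_2\frac{NU\sqrt L}{s}.$$

*Proof.* We have $\log\ell\le\min(\Lambda,\lambda)=o(W)$. Hence both $\Lambda$ and $\lambda$ are $O(W)$, and $\sqrt{\Lambda\lambda}=o(W)$. Apply Theorem 1 with $g=\lceil\sqrt{\Lambda\lambda}\rceil$ and arbitrary $\epsilon$, and compare with (7). ∎

## 6. RELATED WORK

### 6.1 Sketches and Sparse Recovery

The closest work on an unknown mode is that of Chen and Zhang [5]. From $O(s\log N)$ counters, they obtain entrywise error $O(\sigma/\sqrt s)$ on $(s,\sigma)$-concentrated data. They need no advance bound on $\sigma$. We fix the tolerance in advance and lose a factor $2^{O(g)}$ in it, in exchange for fewer bits. For heavy hitters in update streams, a guarantee relative to an unknown scale is known to cost a second logarithmic factor [13].

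When the mode is zero, OMP succeeds with about $2s\ln N$ Gaussian measurements [10]. Stable recovery is possible from $O(s\log(N/s))$ measurements in sublinear time [11, 17]. Price and Woodruff [19] obtain approximation factor $C$ from $O(s\log^*s\,\log(N/s)/\log C)$ measurements. All these bounds count real numbers.

We take the sampled median from [5], signed hashing and median amplification from [4], and repair by later passes from [11]. Exhaustive decoding of small blocks is the standard device of concatenated codes.

### 6.2 Counting Bits

For exactly sparse real vectors, SHO-FA [1] already uses $O(s)$ measurements and the optimal order of bits. In that case our gain is the leading constant, together with the dependence on $L$. The quantization schemes in [2, 20] have guarantees for all signals at once, which ours does not. They spend on the order of $s\log(N/s)$ bits or more on each additional bit of accuracy, where Theorem 1 spends $(1+\epsilon)s$.

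Set reconciliation [16] and invertible Bloom lookup tables [12] give short linear sketches for integer slices with an exactly sparse sum. We claim no improvement in that setting. The $\sqrt L$ term of Theorem 2 concerns real slices.

### 6.3 Distributed Source Coding

Encoding a sum by modular linear messages goes back to Körner and Marton [14]. Versions for real data appear in [8, 15, 22], and our readings follow this approach. Lemma 1 is a list version of Boufounos's analysis of periodic quantizers [3]. The conditional use of the entropy power inequality follows Oohama [18].

To our knowledge, neither the efficient first-order bound of Theorem 1 nor the combined lower bound (7) has appeared before.

## 7. CONCLUSIONS

Under the conditions of Corollary 1, one-round outlier recovery costs asymptotically $\log_2(N/s)+\log_2U+\frac12\log_2L$ bits per outlier at each node. The three terms pay for the key, the value and the accumulated rounding error. A linear sketch with an efficient decoder comes within a factor $1+\epsilon$ of this cost, and it tolerates a prescribed amount of noise around the mode.

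Two cases remain open. When $N/s$, $L$ and $U$ are polynomially related, and $\log\ell=O(W)$, our bounds agree only up to a constant factor. Theorem 1 also does not give the leading constant for bounded $s$ or for $s<\ell^5$.
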